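# Closed-form consumption functions under income risk: constant prudence, and generic nonexistence for power utility

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study when the infinite-horizon consumption-saving problem with i.i.d. income has a closed-form solution, in the broad sense that the consumption function satisfies an algebraic differential equation. First, let utility be smooth and obey certain bounds on its derivatives, and let the interest rate equal the rate of time preference. We prove that the consumption functions for all small two-point income risks satisfy such equations of bounded order and degree if and only if absolute prudence is constant. Second, let utility be a power or logarithmic function, let the interest rate be positive and below the rate of time preference, and let income be bounded, nonnegative and nonconstant. We prove that, for all but countably many discount factors, the consumption function has no closed form on any half-line.

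**KEYWORDS** Dynamic programming; Legendre-Fenchel transform; precautionary saving; differential transcendence

**MATHEMATICS SUBJECT CLASSIFICATIONS** 12H05; 39B12; 90C39

## 1. Introduction

The consumption-saving problem with uninsurable income risk has long had explicit solutions for quadratic utility [8] and exponential utility [4]. Zeldes [19] pointed out that none had been found for power utility, and that case is solved numerically. We know of no proof that such a solution cannot exist, and of no characterization of the utility functions that admit one.

Without risk, much more can be done. Carpio and Kamihigashi [5] showed that, for a class of concave problems with linear constraints, the Legendre-Fenchel transform turns the Bellman operator into an affine rule. With risk, the maximization step is still affine in the conjugate of the value function, while the expectation step is linear in the value function itself. In this paper we ask when the two steps together can produce a closed form. We count every smooth solution of an algebraic differential equation as a closed form.

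Our first result, Theorem 4.1, covers smooth utility functions that satisfy the derivative bounds in Assumption 3.1. No parametric form or analyticity is assumed. Let the interest rate equal the rate of time preference. Then one closed form solves the problem for all small two-point risks if and only if absolute prudence $-u'''/u''$ [11] is constant. Thus, up to an affine term, the quadratic and exponential cases are the only ones.

Our second result, Theorem 5.1, concerns a single specification of the model. Fix a power utility function, a gross interest rate $A>1$, and any bounded, nonnegative, nonconstant income. For all but countably many discount factors $\beta<1/A$, the consumption function has no closed form, even at high wealth levels only. We also locate the possible exceptions.

The closest impossibility theorems that we know concern the iteration of one rational or algebraic map [7,17] and linear difference equations [1]. They do not apply here, since the unknown function occurs inside its own argument, once for each income level. In economics, Xie [18] gives conditions for explicit dynamics in continuous-time growth models, and Ma and Toda [12] study the leading term of the expansion at infinity that we use.

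We borrow several ideas: a recursion of Hurwitz [10], the coherent families of Boshernitzan and Rubel [3], Ax's use of differentials [2], and the Borel transform test for divergence [14]. Our use of the maximum principle in a parameter is in the spirit of Pérez-Marco [15].

Sections 2 and 3 contain preliminary results. Section 4 proves the characterization, and Section 5 treats power utility. Section 6 gives an example, and Section 7 states what remains open.

## 2. Preliminaries I: differential algebra

A $C^\infty$ function $\varphi$ on an open interval has *complexity at most $N$* if

$$P(x,\varphi,\varphi',\dots,\varphi^{(N)})=0 \tag{1}$$

for some nonzero polynomial $P$ of degree at most $N$. A function *has a closed form* if its complexity is finite. A family of functions *has a closed form* if its complexity is bounded. The polynomial $P$ may depend on the member of the family in any way.

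The analytic functions of finite complexity include real powers, exponentials, logarithms, and the Lambert, hypergeometric and elliptic functions. They are closed under arithmetic, integration, composition and inversion. A fixed finite formula built in this way, with constants that depend arbitrarily on parameters, defines a family with a closed form; see [3]. Our impossibility proofs do not use these facts.

Let $W_N[\varphi]$ be the Wronskian of all monomials of degree at most $N$ in $x,\varphi,\dots,\varphi^{(N)}$. It also makes sense for formal series.

**Lemma 2.1:**

(a) *$W_N$ is a nonzero polynomial over $\mathbb Q$ in $x$, $\varphi$ and the derivatives of $\varphi$. It vanishes on every function of complexity at most $N$.*

(b) *The equation $W_N[\varphi]=0$ is preserved by invertible affine changes of $x$, and by $\varphi\mapsto a\varphi+bx+b'$ with $a\ne0$.*

(c) *A function of finite complexity is real analytic on a dense open set.*

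**Proof:** For an indeterminate $\varphi$, the monomials are linearly independent over the constants. Under (1) they are dependent. This gives (a). The substitutions in (b) map the span of the monomials onto itself.

For (c), fix a subinterval. Among the nonzero polynomials that annihilate $\varphi$ on some interval inside it, choose one of least order $n$, and then of least degree. Its derivative with respect to $\varphi^{(n)}$ is nonzero at some point of that interval. Near this point, $\varphi^{(n)}$ is an analytic function of $x,\varphi,\dots,\varphi^{(n-1)}$. Hence $\varphi$ is analytic there. ■

Let $K$ be an integral domain containing $\mathbb C$. Let $\theta$ be a derivation of $K[[X]]$ of the form $\theta\sum\varphi_kX^k=\sum(\theta_k\varphi_k)X^k$. We use two cases: $\theta_k=\partial_x$ on a ring of functions, and $\theta_k=k$, so that $\theta=X\,d/dX$. We write $[X^k]$ for the coefficient of $X^k$. The next lemma goes back to Hurwitz [10].

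**Lemma 2.2:** *Suppose that $\Phi=\sum\varphi_kX^k$ is annihilated by a nonzero polynomial $P$ in $\Phi,\theta\Phi,\dots$ with coefficients in $K[X]$. After replacing $P$ by an iterated partial derivative if necessary, there are $\nu\ge0$ and $\ell_i\in K$, not all zero, such that*

$$\sum_i\ell_i\,\theta_k^i\varphi_k=-[X^{k+\nu}]\,P\Big(\sum_{j<k}\varphi_jX^j\Big),\qquad\forall\,k>\nu. \tag{2}$$

**Proof:** Differentiate $P$ until $P(\Phi)=0$ but some first partial derivative $\partial_iP$ does not vanish at $\Phi$. Let $\nu$ be the least order of the series $\partial_iP(\Phi)$, and let $\ell_i=[X^\nu]\partial_iP(\Phi)$. Expand $P(\Phi)$ around the truncation in (2), and take the coefficient of $X^{k+\nu}$. Terms that are nonlinear in the tail have order at least $2k>k+\nu$. ■

**Lemma 2.3:** *If $\sum\varphi_kX^k\in\mathbb C[q][[X]]$ satisfies a nonzero polynomial equation over $\mathbb C$ in its derivatives under $X\,d/dX$, then $\deg_q\varphi_k=O(k)$.*

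**Proof:** Let $d_k=\max\{0,\deg_q\varphi_k\}$. Choose $k_0>\nu+1$ such that $\sum\ell_ik^i\ne0$ for $k\ge k_0$. By (2), each such $d_k$ is bounded by a sum of at most $\deg P$ numbers $d_j$. Their indices are less than $k$ and add up to at most $k+\nu$.

Let $B=(\deg P)\max_{j<k_0}d_j$. We show by induction that $d_k\le B(k-\nu-1)$ for $k\ge k_0$. If the sum has no index that is at least $k_0$, it is at most $B$. With one such index, it is at most $B+B(k-\nu-2)$. With two or more, it is at most $B+B(k+\nu-2\nu-2)$. Each bound suffices. ■

## 3. Preliminaries II: dynamic programming

Let $\beta\in(0,1)$ and $A>1$. Let $y_1,y_2,\dots$ be independent copies of an income variable $y$. Consider the problem

$$\max\ \limsup_{T\to\infty}\ E\sum_{t=0}^T\beta^tu(c_t) \tag{3}$$

$$\text{s.t.}\quad x_{t+1}=A(x_t-c_t)+y_{t+1},\qquad x_0\in J\text{ given}. \tag{4}$$

Plans are adapted to the income history. The domain $J$ of $u$ is $(0,\infty)$ or $\mathbb R$. In the first case we require $0<c_t\le x_t$. In the second we exclude Ponzi schemes by requiring that $|x_t|$ be bounded by a nonrandom polynomial in $t$.

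We use one of the following two assumptions.

**Assumption 3.1:** We have $\beta A=1$. Income equals $\Delta>0$ with probability $\varepsilon$, and $0$ otherwise. The function $u$ is $C^\infty$ with $u''<0$, and one of the following holds.

(i) $J=(0,\infty)$, $u'>0$, the function $-cu''/u'$ is bounded away from zero, and $c^ku^{(k+1)}/u'$ is bounded for each $k\ge1$.

(ii) $J=\mathbb R$, and $u^{(k+2)}/u''$ is bounded for each $k\ge1$.

Case (i) includes power utility functions and their finite sums. Case (ii) includes quadratic and exponential utility. A sure income can be absorbed into wealth by capitalizing it.

**Assumption 3.2:** We have $\beta A<1$, $J=(0,\infty)$, and $u'(c)=c^{-\sigma}$ with $\sigma>0$. Income takes values in $[0,\bar y]$ and is not almost surely constant.

Let $v$ be the value function, $\bar v(s)=Ev(s+y)$, and $f_*(p)=\inf_x\{px-f(x)\}$. The argument of [5, Lemma 4.1] leads to

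$$v_*(p)=u_*(p)+\beta\,\bar v_*\big(p/(\beta A)\big). \tag{5}$$

We work with the differentiated form of (5), which also underlies Carroll's endogenous grid method [6]. In terms of the consumption function $c$, it is the Euler equation

$$u'(c(x))=\beta A\,Eu'(c(s+y)),\qquad s=A(x-c(x)). \tag{6}$$

Let $g=1$ under Assumption 3.1, and $g=(\beta A)^{1/\sigma}$ under Assumption 3.2. Define

$$\kappa=1-g/A,\qquad U(x)=u'(\kappa x),\qquad c(x)=\kappa\,(x+z(x)). \tag{7}$$

With no income, $z=0$. In general, (6) is equivalent to

$$Az(x)=\Psi(s),\qquad s=gx-(A-g)z(x), \tag{8}$$

where

$$\Psi(s)=U^{-1}\big(EU(s+y+z(s+y))\big)-s. \tag{9}$$

Note that (8) gives $gx=s+\kappa\Psi(s)$. The next two lemmas are proved in the Appendix. The second is standard.

**Lemma 3.1:** *Let Assumption 3.1 hold, and fix $\Delta$. For small $\varepsilon$, the optimal policy is unique and satisfies (8). There is a unique formal solution $\sum_{k\ge1}z_k(x,\Delta)\varepsilon^k$ of (8). For all $j,m$, the optimal $z$ is $C^j$ when $\varepsilon$ is small enough, and*

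$$z-\sum_{k\le m}z_k\varepsilon^k=O(\varepsilon^{m+1})$$

*in the $C^j$ norm on compact subsets of $J$.*

**Lemma 3.2:** *Under Assumption 3.2, the optimal policy is unique. The function $z$ is nondecreasing, takes values in $[0,\bar y/(A-1)]$, and satisfies (8) for all large $x$.*

## 4. Constant prudence

In this section $g=1$ and $r=A-1$. We first allow $U$ to be any holomorphic germ at a point $x_0$ with $U'(x_0)\ne0$. With $p(x)=U(x+z(x))$, equation (8) reads

$$p(x)=(1-\varepsilon)p(s)+\varepsilon\,p(s+\Delta),\qquad s=x-rz(x). \tag{10}$$

Write $z=\sum_{k\ge1}z_k\varepsilon^k$ and $p=\sum_{k\ge0}p_k\varepsilon^k$, so that $p_0=U$. Wherever $U$ is holomorphic and $U'\ne0$, the functions $z_1,\dots,z_k$ are holomorphic if and only if $p_1,\dots,p_k$ are.

Comparing coefficients in (10) gives

$$rp_k(x)=p_{k-1}(x+\Delta)+R_k. \tag{11}$$

Here $R_k$ is a polynomial in $1/U'(x)$, the derivatives of $p_0,\dots,p_{k-1}$ at $x$, and the derivatives of $p_0,\dots,p_{k-2}$ at $x+\Delta$. Derivatives of order zero are included. Iterating (11), we obtain

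$$p_{k+l}(x)=r^{-k}p_l(x+k\Delta)+R_{k,l},\qquad k\ge1,\ l\ge0. \tag{12}$$

Here $R_{k,l}$ is a polynomial in the following quantities:

- $1/U'$ and the derivatives of $U$ at the points $x+i\Delta$ with $0\le i<k$;
- the derivatives of $p_0,\dots,p_{l-1}$ at $x+k\Delta$.

The first two coefficients are given by

$$rp_1=U(x+\Delta)-U(x),\qquad rp_2=p_1(x+\Delta)-p_1(x)-\frac{r(1+r)}2\Big(\frac{p_1^2}{U'}\Big)'. \tag{13}$$

Each $z_k(x,\Delta)$ is a holomorphic germ at $(x_0,0)$. We call $U$ *$N$-solvable* if $W_N[z]=0$ as a formal series in $\varepsilon$ over these germs.

**Lemma 4.1:** *An $N$-solvable germ extends to an entire function whose derivative has no zeros.*

**Proof:** Apply Lemma 2.2 with $X=\varepsilon$ and $\theta=\partial_x$. We obtain a nonzero linear differential operator $L$ in $x$, independent of $k$, such that

$$Lz_k=\text{a polynomial in }x\text{ and the }x\text{-derivatives of }z_1,\dots,z_{k-1},\qquad k>\nu. \tag{14}$$

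The coefficients of $L$ are holomorphic on a polydisc $B$ around $(x_0,0)$.

Let $D$ be the largest disc centred at $x_0$ on which $U$ is holomorphic and $U'\ne0$. Suppose that $D\ne\mathbb C$. Shrink $B$ so that its projection on the $x$-plane lies in $D$. By (12), $z_k$ is holomorphic on the convex set $\{(x,\Delta)\in B:x+k\Delta\in D\}$, and (14) holds there.

Write the leading coefficient of $L$ as $\Delta^a(\ell(x)+O(\Delta))$ with $\ell\not\equiv0$. Fix $x_1$ with $(x_1,0)\in B$ and $\ell(x_1)\ne0$.

Let $\zeta\in\partial D$, let $k$ be large, and fix $\Delta=(\zeta-x_1)/k$. On a small disc around $x_1$, the operator $L$ is nonsingular, and $x+i\Delta\in D$ for all $i<k$. Thus the right-hand side of (14) is holomorphic on this disc. Solutions of a nonsingular linear equation extend, so $z_k$ extends to the disc. By (12) with $l=0$, the function $U$ extends holomorphically across $\zeta$.

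It follows that $U$ is holomorphic on a larger disc $D'$. By maximality, $U'(\zeta)=0$ for some $\zeta\in\partial D$. Choose $k$ and $\Delta$ as before, with $k$ so large that $\zeta+2\Delta\in D'$ and $U(\zeta+\Delta)\ne U(\zeta)$.

By (13), $p_0$ and $p_1$ are holomorphic at $\zeta$, while $p_2$ has a pole there. By (12), $z_1,\dots,z_{k+1}$ are holomorphic at $x_1$, while $z_{k+2}$ has a pole there. But (14) continues to hold for the meromorphic extensions, and it forces $z_{k+2}$ to be holomorphic at $x_1$. This is a contradiction. ■

We can therefore write $U'=e^G$ with $G$ entire. To restrict $G$, we use a consequence of Wiman-Valiron theory [9]. If $G$ is a transcendental entire function, there are $x_j\in\mathbb C$ and $t_j\ne0$ such that

$$G(x_j)\to\infty,\qquad G(x_j+t_j\tau)/G(x_j)\to e^\tau$$

locally uniformly in $\tau\in\mathbb C$. For a polynomial of degree $d\ge2$, the same holds with the limit $(1+\tau)^d$, by taking $t_j=x_j\to\infty$.

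**Lemma 4.2:** *If $U$ is $N$-solvable, then $G$ is affine.*

**Proof:** By Lemma 4.1 and (12), each $z_k$ is entire in $(x,\Delta)$, so $W_N[z]=0$ everywhere. Replacing $U$ by $aU+b$ with $a\ne0$ does not change $z$. An affine change of $x$, with $z$ and $\Delta$ rescaled accordingly, preserves both (10) and $W_N[z]=0$.

Suppose that $G$ is not affine. Both limits above have nonzero first and second derivatives at $0$. Substitute $\tau=e^{i\alpha_j}|G(x_j)|^{-1/2}\xi$, choosing $\alpha_j$ so that the linear term in $\xi$ has a positive coefficient. Along a subsequence we obtain

$$G(x_j+\delta_j\xi)-G(x_j)=\lambda_j\xi+Q_j(\xi),\qquad\lambda_j\to+\infty,\qquad Q_j\to\omega\xi^2. \tag{15}$$

Here $\delta_j\ne0$, $\omega\ne0$, and the convergence is locally uniform. Hence the functions

$$U_j(\xi)=\lambda_j\int_{-1}^\xi e^{\lambda_jt+Q_j(t)}\,dt=e^{\lambda_j\xi}V_j(\xi)$$

are $N$-solvable. Integration by parts along the segment shows that $V_j\to e^{\omega\xi^2}$ locally uniformly on $\operatorname{Re}\xi>-1$.

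Fix $\Delta$ with $\operatorname{Re}\Delta>0$. In (10) for $U_j$, set $z=Z/\lambda_j$ and $\varepsilon=\eta e^{-\lambda_j\Delta}$. Let $Y(\xi)=e^{Z(\xi)}V_j(\xi+Z(\xi)/\lambda_j)$. Then

$$e^{rZ(\xi)}Y(\xi)=(1-\eta e^{-\lambda_j\Delta})Y(s)+\eta\,Y(s+\Delta),\qquad s=\xi-rZ(\xi)/\lambda_j. \tag{16}$$

At order $\eta^k$, the unknown coefficient $Z_k$ is multiplied by $r(V_j+V_j'/\lambda_j)$, whose limit has no zeros. The other terms are polynomials in $1/\lambda_j$, $e^{-\lambda_j\Delta}$, and the derivatives of $V_j,Z_1,\dots,Z_{k-1}$ at $\xi$ and $\xi+\Delta$. By induction, each $Z_k$ converges locally uniformly on $\operatorname{Re}\xi>-1$ as $j\to\infty$.

The limiting series satisfies $W_N[Z]=0$ and

$$e^{Z(\xi)}\big(e^{rZ(\xi)}-1\big)=\eta\,e^{\omega\Delta^2+2\omega\Delta\xi}\,e^{Z(\xi+\Delta)}.$$

Put $X=\eta e^{\omega\Delta^2+2\omega\Delta\xi}$ and $q=e^{2\omega\Delta^2}$. By uniqueness, $Z=F(X)$, where $F=\sum_{k\ge1}F_k(q)X^k$ is determined by

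$$e^{F(X)}\big(e^{rF(X)}-1\big)=Xe^{F(qX)}. \tag{17}$$

We have $F_1=1/r$. For $k\ge2$, equation (17) expresses $rF_k$ as $q^{k-1}F_{k-1}$ plus terms containing at least two earlier coefficients. These terms are products with index sum $k$, or $q^{k-1}$ times products with index sum $k-1$. The function $k\mapsto\binom k2$ is strictly superadditive on the positive integers. Induction therefore gives $\deg_qF_k=\binom k2$.

On the other hand, $\partial_\xi=2\omega\Delta\,X\,d/dX$ on functions of $X$. Thus

$$W_N[Z]=\sum_{a,b}\xi^a\Delta^bP_{ab}(F),$$

where the $P_{ab}$ are differential polynomials over $\mathbb C$, not all zero. The functions $\xi$, $\Delta$ and $e^{2\omega\Delta^2}$ are algebraically independent. Taking the coefficient of each $\eta^k$, we find that $P_{ab}(F)=0$ in $\mathbb C[q][[X]]$ for all $a,b$. This contradicts Lemma 2.3. ■

**Theorem 4.1:** *Let Assumption 3.1 hold, and let $c_{\varepsilon,\Delta}$ be the optimal consumption function.*

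(a) *Let $I\subset J$ be an open interval. Suppose that there are $N$ and $\Delta_0>0$ such that, for each $\Delta\in(0,\Delta_0)$, the function $c_{\varepsilon,\Delta}$ has complexity at most $N$ on $I$ along some sequence $\varepsilon\downarrow0$. Then $-u'''/u''$ is constant on $\kappa I$.*

(b) *If $-u'''/u''$ is constant on $J$, then $J=\mathbb R$, and $c_{\varepsilon,\Delta}$ is affine for each $\Delta$ and all small $\varepsilon$.*

*In particular, the consumption functions for small two-point risks have a closed form on $J$, as a family, if and only if absolute prudence is constant.*

**Proof:** (a) By Lemmas 2.1 and 3.1, the formal solution satisfies $W_N[z]=0$ for $x\in I$ and $0<\Delta<\Delta_0$.

Expand each coefficient of this identity in a Taylor series at $\Delta=0$. By (12), we obtain polynomials in $x$, $1/U'$ and the derivatives of $U$, which depend only on $r$ and $N$. If all of them were zero polynomials, the germ $1/x$ at $x_0=1$ would be $N$-solvable, contrary to Lemma 4.1. Hence $U$ has finite complexity on $I$.

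By Lemma 2.1(c), $U$ is analytic on a dense open subset of $I$. At each point of this subset its germ is $N$-solvable, so $(U''/U')'=0$ there by Lemma 4.2. By continuity, this holds throughout $I$.

(b) Constant prudence makes $u''$ bounded near $0$, which excludes case (i). Let $\gamma=-U''/U'$. The constant

$$z=-\frac{\log(1-\varepsilon+\varepsilon e^{-\gamma\Delta})}{\gamma r},$$

read as $\varepsilon\Delta/r$ when $\gamma=0$, solves (10). It is $O(\varepsilon)$, so it is the optimal solution constructed in Appendix A.1. ■

## 5. Power utility

In this section we maintain Assumption 3.2. We show that a closed form would force a certain series to converge, and that this series diverges.

### 5.1. The formal solution at infinity

Equation (9) becomes

$$\Psi(s)=s\Big[\big(E(1+b/s)^{-\sigma}\big)^{-1/\sigma}-1\Big],\qquad b=y+z(s+y). \tag{18}$$

Keep $\sigma$, $A$ and the distribution of $y$ fixed, and treat $g$ as a complex variable. For a formal series $\hat z=\sum_{n\ge0}a_nx^{-n}$, equation (8) is equivalent to

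$$\Psi(s)=A\sum_{n\ge0}a_ng^n\big(s+(1-g/A)\Psi(s)\big)^{-n}. \tag{19}$$

This form also makes sense at $g=0$.

Let $k_0$ be the countable field $\mathbb Q(\sigma,A,Ey,Ey^2,\dots)$. By (18) and (19),

$$(1-Ag^n)\,a_n=T_n(g,a_0,\dots,a_{n-1}). \tag{20}$$

Here $T_n$ is a polynomial over $k_0$, and in each of its monomials the indices of the $a_j$ add up to at most $n$. In particular, $a_0=Ey/(A-1)$ and $a_n\in k_0(g)$. There is thus a unique formal solution $\hat z_g$ whenever $Ag^n\ne1$ for all $n$.

The next lemma is proved in the Appendix.

**Lemma 5.1:** *Suppose that $\log g/\log A$ is irrational. If the optimal consumption function has complexity at most $N$ on some half-line $(x_0,\infty)$, then $W_N[\hat z_g]=0$.*

### 5.2. Divergence

Let $\mathcal G=\{g\in\mathbb C:|g|<1,\ Ag^n\ne1\text{ for all }n\}$. This is a connected open set containing $0$.

**Lemma 5.2:** *There is a holomorphic function $S$ on $\mathcal G$ such that $S(0)\ne0$, and $\hat z_g$ diverges whenever $S(g)\ne0$.*

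**Proof:** The function $\Lambda(\zeta)=Ee^{\zeta y}$ is entire of exponential type. If it had no zeros, Hadamard's theorem would make it the exponential of an affine function, and $y$ would be constant. Let $\zeta_0$ be a zero of least modulus.

Let $\mathcal B_t$ be the Banach algebra of series $\varphi=\sum\varphi_nx^{-n}$ with finite norm $\|\varphi\|=\sum|\varphi_n|t^n/n!$. We have

$$\|\varphi'\|\le t\|\varphi\|,\qquad\|x^{-k}\varphi\|\le t^k\|\varphi\|/k!.$$

We use the binomial formula and Lagrange's inversion formula:

$$x\big[(1+\varphi/x)^a-1\big]=a\varphi+\sum_{k\ge2}\binom ak x^{1-k}\varphi^k, \tag{21}$$

$$\psi\circ(\mathrm{id}+\varphi)^{-1}=\psi+\sum_{k\ge1}\frac{(-1)^k}{k!}\big(\varphi^k\psi'\big)^{(k-1)}. \tag{22}$$

By the norm inequalities, both operations map bounded sets to bounded sets, for every $t$. On a ball of fixed radius, the sums in (21) and (22) have norm and Lipschitz constant $O(t)$ as $t\to0$.

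Define an operator $\mathcal T$ on formal series by the following steps:

$$\tilde z=\sum a_ng^nx^{-n},\qquad\Psi=A\,\tilde z\circ\big(\mathrm{id}-(A-g)\tilde z\big)^{-1},$$

$$\bar p=(x+\Psi)^{-\sigma},\qquad p=\Lambda(\partial_x)^{-1}\bar p,\qquad\mathcal Tz=p^{-1/\sigma}-x.$$

Since $Ep(x+y)=\Lambda(\partial_x)p$, its unique fixed point is $\hat z_g$.

On the space $x^{-\sigma-1}\mathcal B_t$, the operator $\partial_x$ has norm $O(t)$. Also, $\partial_xx^{-\sigma}=-\sigma x^{-\sigma-1}$. Together with (21) and (22), this gives

$$\mathcal Tz=A\tilde z-Ey+O(t).$$

The remainder has Lipschitz constant $O(t)$ on balls of fixed radius, uniformly for $|g|\le1$.

Let $g$ range over a compact subset of $\mathcal G$, contained in $|g|\le\gamma$ with $0<\gamma<1$. The map $z\mapsto z-A\tilde z$ multiplies $a_n$ by $1-Ag^n$, so its inverse is uniformly bounded. By the contraction mapping theorem, $\hat z_g$ is uniformly bounded in $\mathcal B_t$ for some $t>0$.

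We now enlarge $t$. At the fixed point, write $p=B(\partial_x)x^{-\sigma}$ and $\bar p=\bar B(\partial_x)x^{-\sigma}$, where $B$ and $\bar B$ are formal power series. Then

$$\bar B(\zeta)=\Lambda(\zeta)B(\zeta). \tag{23}$$

The coefficient of $x^{-\sigma-n}$ in $\partial_x^nx^{-\sigma}$ has modulus comparable to $n!\,n^{\sigma-1}$.

Suppose that $\hat z_g$ is uniformly bounded in $\mathcal B_t$. Then $\tilde z$ and $\Psi$ are uniformly bounded in $\mathcal B_{t/\gamma}$. By (21), $\bar B$ is holomorphic on $|\zeta|<t/\gamma$, with local bounds that are uniform in $g$. By (23), the same holds for $B$ on $|\zeta|<\min\{t/\gamma,|\zeta_0|\}$. By (21) again, $\hat z_g$ is uniformly bounded in $\mathcal B_{t'}$ for every $t'$ below this minimum.

Finitely many repetitions reach any $t<|\zeta_0|$. Hence $\bar B$ is holomorphic on $|\zeta|<|\zeta_0|/\gamma$, with local bounds that are uniform in $g$. Its coefficients are holomorphic in $g$. Therefore $S(g)=\bar B(\zeta_0)$ is holomorphic on $\mathcal G$.

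At $g=0$, equation (19) gives $\Psi=Aa_0$, so $S(0)=e^{Aa_0\zeta_0}\ne0$. Finally, if $\hat z_g$ converges near infinity, then $B$ is entire, and (23) gives $S(g)=0$. ■

### 5.3. Convergence

**Lemma 5.3:** *If $W_N[\hat z_g]=0$ for some $g$ that is transcendental over $k_0$, then $\hat z_0$ converges.*

**Proof:** The coefficients of $W_N[\hat z_g]$ lie in $k_0(g)$, so they vanish identically in $g$. Apply Lemma 2.2 with $K=\mathbb C(g)$, $X=1/x$ and $\theta=X\,d/dX$, and clear denominators. We obtain a nonzero polynomial $Q(n,g)$ such that, for large $n$, the product $Q(n,g)a_n$ is a polynomial in $g,a_0,\dots,a_{n-1}$.

We claim that, for large $n$, the polynomial $Q(n,\cdot)$ has no zero on the circle $|g|=A^{-1/n}$. For small $t_0$, the set

$$\{(t,|g|):0<t<t_0,\ Q(1/t,g)=0\}$$

is semialgebraic and has finite fibres over $t$. It therefore lies in the zero set of a nonzero real polynomial $R$. The function $R(t,A^{-t})$ is entire and nonzero, so it has finitely many zeros in $[0,1]$. This proves the claim.

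By (20), none of $a_0,\dots,a_{n-1}$ has a pole on that circle. By the claim, neither has $a_n$, once $n$ exceeds some $n_0$. Hence all poles of all the $a_n$ are zeros of

$$\Pi(g)=\prod_{j=1}^{n_0}(1-Ag^j).$$

Choose $m$ so that $\Pi^{mn}a_n$ is a polynomial for $n\le n_0$. The bound on the indices in (20) shows by induction that this holds for all $n$.

Next we bound $a_n$ on the circle $|g|=3$. Let $B=(\bar y+1)/(A-1)$. Consider the holomorphic functions $z$ on $|x|>X_0$ with $|z|\le B$. If $X_0$ is large, then $s=gx-(A-g)z(x)$ satisfies $|s|\ge2X_0$, and (18) gives

$$|\Psi(s)|\le\bar y+B+1=AB.$$

Thus $z\mapsto\Psi(s)/A$ maps this convex set continuously into itself. The set is compact under locally uniform convergence, so the Schauder-Tychonoff theorem gives a fixed point. Its expansion at infinity is $\hat z_g$. Hence $|a_n(g)|\le BX_0^n$ for $|g|=3$.

Since $\Pi(0)=1$, the maximum principle applied to $\Pi^{mn}a_n$ gives $|a_n(0)|\le BC^n$ for some $C$. ■

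For the next lemma we need two known results.

**Formal classification [16, Ch. 3].** A finite-dimensional differential module over $\mathbb C((1/x))$ has a finite set of *exponential parts*. These are the polynomials in a root of $x$, without constant term, whose exponentials occur in its formal solutions. The exponential parts of a subquotient of a direct sum are among those of the summands. The module is regular singular if and only if it has no nonzero exponential part.

**Malgrange's theorem [13].** A formal power series solution of an analytic differential equation converges if the linearized equation along it has the same order and is regular singular.

**Lemma 5.4:** *Suppose that $y$ takes finitely many values. If $g\in\mathcal G\cap(0,1)$ and $W_N[\hat z_g]=0$, then $\hat z_g$ converges.*

**Proof:** Write $z=\hat z_g$. Let $\mathbb F=\mathbb C((1/x))$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. For $\varphi\in\mathbb F$, put $\delta_x\varphi=d\varphi-\varphi'dx$. The Lie derivative

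$$\nabla_x(a\,d\varphi)=a'\,d\varphi+a\,d\varphi'$$

satisfies $\nabla_x\delta_x\varphi=\delta_x\varphi'$. Let $M_x(\varphi)$ be the $\mathbb F$-span of $\delta_x\varphi,\delta_x\varphi',\dots$.

Elements of $\mathbb F$ are algebraically independent over $\mathbb C(x)$ if and only if their images under $\delta_x$ are linearly independent. Thus $M_x(z)$ is finite-dimensional. Take an equation for $z$ of least order, and then of least degree. Its linearization has the same order, and applying $\delta_x$ shows that $M_x(z)$ is the module of this linearization. By Malgrange's theorem, it suffices to show that $M_x(z)$ has no nonzero exponential part.

Use $s=gx-(A-g)z$ as a second variable on $\mathbb F$. From (8),

$$\delta_s\Psi=(Ag/s')\,\delta_xz.$$

On forms that vanish on $d/dx$, we have $\nabla_s=\nabla_x/s'$. Hence $M_s(\Psi)$ and $M_x(z)$ are the same module, written in two variables. An exponential part with leading term $ax^d$ has the leading term $ag^{-d}s^d$ in the variable $s$.

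We now compute $M_s(\Psi)$ in another way. Let $y^{(1)},\dots,y^{(m)}$ be the values of $y$. By (18), $\Psi$ is obtained from the series $z(s+y^{(i)})$ by rational operations over $\mathbb C(s)$ and finitely many real powers. If $\varphi=\psi^\alpha$, then $\nabla_s$ annihilates $\delta_s\varphi/\varphi-\alpha\,\delta_s\psi/\psi$. Therefore $M_s(\Psi)$ is contained in the sum of the modules $M_s(z(s+y^{(i)}))$ and finitely many trivial modules.

Translation does not change leading terms. It follows that whenever $ax^d$ is the leading term of an exponential part of $M_x(z)$, so is $ag^{-d}x^d$. Since $d>0$ and $g<1$, one nonzero exponential part would produce infinitely many. Hence there is none. ■

**Theorem 5.1:** *Fix $\sigma>0$, $A>1$, and a bounded, nonnegative, nonconstant income $y$. For $\beta\in(0,1/A)$, let $g=(\beta A)^{1/\sigma}$.*

(a) *If $g$ is transcendental over $\mathbb Q(\sigma,A,Ey,Ey^2,\dots)$, then the optimal consumption function has no closed form on any half-line $(x_0,\infty)$. This covers all but countably many $\beta$.*

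(b) *Suppose that $y$ takes finitely many values. There is a countable set $\mathcal E$, closed in $(0,1)$ and bounded away from $0$, such that the same conclusion holds whenever $g\notin\mathcal E$ and $\log g/\log A$ is irrational.*

**Proof:** In both cases $\log g/\log A$ is irrational. By Lemma 5.1, a closed form would give $W_N[\hat z_g]=0$ for some $N$.

In case (a), Lemma 5.3 then makes $\hat z_0$ converge, contrary to Lemma 5.2.

For (b), let $\mathcal E$ consist of the $g\in(0,1)$ such that $g\notin\mathcal G$ or $S(g)=0$. It has the stated properties because $S$ is holomorphic on $\mathcal G$ and $S(0)\ne0$. Outside $\mathcal E$, the conclusions of Lemmas 5.2 and 5.4 contradict each other. ■

Part (b) reaches models in which every parameter is rational. If $A$ and $\sigma$ are rational, the rational $\beta$ for which $\log g/\log A$ is rational lie in a geometric sequence. Hence (b) applies to every rational $\beta$ in a dense open subset of $(0,1/A)$.

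## 6. An example

The size of the risk must be allowed to vary in Theorem 4.1. To see this, let $\beta A=1$ and $\Delta=2\pi/\kappa$. Define $u$ on $\mathbb R$ by

$$u'(\varphi(\xi))=e^{-\xi},\qquad\varphi(\xi)=\xi+\tfrac12\sin\xi.$$

Assumption 3.1(ii) holds, and prudence is not constant.

Let $h=\log(1-\varepsilon+\varepsilon e^{-2\pi})$. Summing the differentiated dual rule of [5] gives the increasing function

$$X(\xi)=\sum_{t\ge0}\beta^t\varphi(\xi+th)=\frac\xi\kappa+\frac{\beta h}{\kappa^2}+\frac12\operatorname{Im}\frac{e^{i\xi}}{1-\beta e^{ih}}.$$

It satisfies $A(X(\xi)-\varphi(\xi))=X(\xi+h)$ and $X(\xi+2\pi)=X(\xi)+\Delta$. Hence $c=\varphi\circ X^{-1}$ solves (6). The corresponding $z$ is $O(\varepsilon)$ in the $C^1$ norm, so $c$ is optimal for small $\varepsilon$ by Appendix A.1. For this one value of $\Delta$, a single formula thus covers all small probabilities.

## 7. Concluding comments

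The dual Bellman identity of [5] survives the introduction of income risk, but closed forms generally do not. Under Assumption 3.1, a formula for all small two-point risks exists only with constant prudence. Under Assumption 3.2, even a single consumption function has no closed form, except possibly at countably many discount factors.

Two questions remain open. We have not shown that the exceptional set in Theorem 5.1 is empty. Also, Theorem 4.1 concerns formulas that cover the case $\beta A=1$, and it does not classify formulas that hold only away from that case. Neither theorem limits the speed of numerical approximation.

## Appendix

### A.1 Proof of Lemma 3.1

In case (i), use the coordinate $\xi=\log x$ and let $\tau(x)=x$. In case (ii), let $\xi=x$ and $\tau=1$. Regard $f=z/\tau$ and $\psi=\Psi/\tau$ as functions of this coordinate. If $s$ has coordinate $\xi$, let $\xi^+$ be the coordinate of $s+\Delta$. Every derivative of $\xi\mapsto\xi^+$ of positive order is bounded.

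Equation (9) can be written as

$$\int_{f(\xi)}^{\psi(\xi)}\frac{U'(s+\tau(s)\mu)}{U'(s)}\,d\mu=\varepsilon\,\frac{U\big(s+\Delta+\tau(s+\Delta)f(\xi^+)\big)-U\big(s+\tau(s)f(\xi)\big)}{\tau(s)U'(s)}.$$

Let $\mu$, $f(\xi)$ and $f(\xi^+)$ range over $[-1/2,1/2]$. By Assumption 3.1, the integrand is bounded away from zero. Both fractions have bounded derivatives of every order in these variables and in $\xi$. In case (i) this uses $U(s/2)\le Cs|U'(s)|$.

For $|f|\le1/4$ and small $\varepsilon$, the implicit function theorem gives

$$\psi(\xi)=f(\xi)+\varepsilon H\big(\varepsilon,\xi,f(\xi),f(\xi^+)\big),$$

where $H$ and all its derivatives are bounded. Define an operator $\mathcal K$ by

$$(\mathcal Kf)\big(\xi+a(\psi(\xi))\big)=b(\psi(\xi)).$$

Here $a(\psi)=\log(1+\kappa\psi)$ and $b(\psi)=\beta\psi/(1+\kappa\psi)$ in case (i), while $a(\psi)=\kappa\psi$ and $b(\psi)=\beta\psi$ in case (ii). Equation (8) says that $\mathcal Kf=f$.

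In both cases $a(0)=b(0)=0$ and $b'(0)=\beta$. Fix a large $C$, and let $\varepsilon$ be small. The chain rule shows that $\mathcal K$ preserves the set $\{\|f\|_{C^1}\le C\varepsilon\}$. On this set it is a contraction in the sup norm, with modulus $\beta+O(\varepsilon)$. For $j\ge2$,

$$\|(\mathcal Kf)^{(j)}\|\le(\beta+C_j\varepsilon)\|f^{(j)}\|+C_j',$$

where $C_j'$ depends only on a bound for $\|f\|_{C^{j-1}}$. Hence the iterates of $0$ converge to a fixed point $f$. For each $j$, this fixed point is bounded in $C^j$, uniformly for small enough $\varepsilon$.

Comparing coefficients determines $(1-\beta)f_k$ from $f_1,\dots,f_{k-1}$. So the formal solution is unique, and each of its coefficients is bounded together with all its derivatives. Its truncation $f^{[m]}$ satisfies $\|\mathcal Kf^{[m]}-f^{[m]}\|=O(\varepsilon^{m+1})$. By contraction, $\|f-f^{[m]}\|=O(\varepsilon^{m+1})$. Since $m$ is arbitrary, the interpolation inequality $\|e\|_{C^j}^2\le C_j\|e\|\,\|e\|_{C^{2j}}$ gives the expansion in $C^j$.

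It remains to check optimality. For any other admissible plan, marked by a tilde, concavity and (6) give

$$E\sum_{t\le T}\beta^t\big[u(\tilde c_t)-u(c_t)\big]\le\frac{\beta^T}A\,E\big[u'(c_T)(s_T-\tilde s_T)\big]. \tag{A1}$$

In case (i), we have $\tilde s_T\ge0$ and

$$(1-C\varepsilon)^tx_0\le x_t\le(1+C\varepsilon)^t(x_0+t\Delta).$$

Moreover, $|u|$ and $u'$ are bounded by sums of powers of $c$ and $1/c$.

In case (ii), we have $|x_t|=O(t)$, $|u|+|u'|\le Ce^{C|c|}$, and $Ee^{C|x_t-x_0|}\le(1+C'\varepsilon)^t$.

In both cases, for small $\varepsilon$, our plan has finite value, and the upper limit of the right-hand side of (A1) is at most zero. So the plan is optimal. Strict concavity gives uniqueness.

### A.2 Proof of Lemma 3.2

Let $\bar z=\bar y/(A-1)$. Let $z$ be continuous and nondecreasing, with values in $[0,\bar z]$. Then $0\le\Psi\le A\bar z$. The power mean with exponent $-\sigma$ is superadditive, so $\Psi$ is nondecreasing.

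Let $s(x)$ solve $gx=s+\kappa\Psi(s)$, and let $s(x)=0$ if $gx\le\kappa\Psi(0+)$. Define

$$\mathcal Kz(x)=\frac{gx-s(x)}{A-g}.$$

This function is nondecreasing, takes values in $[0,\bar z]$, and has Lipschitz constant at most $g/(A-g)$. The operator $\mathcal K$ preserves order. Hence the iterates of $0$ increase to a fixed point.

The resulting policy satisfies (6) when $s>0$, and in particular for all large $x$. When $s=0$, it satisfies (6) with the inequality $\ge$. So (A1) holds. Wealth stays bounded because $s\le gx$, and

$$\beta^tEu'(c_t)\le A^{-t}u'(c_0).$$

On bounded sets, $|u|\le C(1+u')$. Thus the plan has finite value and is optimal. Strict concavity gives uniqueness.

### A.3 Proof of Lemma 5.1

By hypothesis, $z$ is $C^\infty$ near infinity. Let $D=x\,d/dx$. Write $f=O_D(x^{-n})$ if $D^kf=O(x^{-n})$ for every $k\ge0$.

We first show that $z=O_D(1)$. By (8),

$$A\,Dz(x)=\frac{D\Psi(s)}{\chi(s)},\qquad\chi=\frac{s+\kappa D\Psi}{s+\kappa\Psi}.$$

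Since $\Psi$ is bounded and nondecreasing, $\chi\ge1-O(1/s)$. Once $Dz$ is known to be bounded, we have $\chi=1+O(1/s)$.

Suppose that $z,\dots,D^{k-1}z$ are bounded. Differentiating (8) and (18) gives

$$|D^kz(x)|\le A^{-1}\big(1+O(1/x)\big)\sup_{0\le y\le\bar y}|D^kz(s+y)|+O(1).$$

For large $x$, the factor in front of the supremum is below a constant less than one. Also, $s+y=gx+O(1)<x$. Taking suprema over bounded intervals shows that $D^kz$ is bounded.

Next, let $\rho=\log A/\log(1/g)$, which is positive and irrational. Let $\mathcal S_n$ consist of the functions that are, up to $O_D(x^{-n})$, finite sums

$$\sum_{i,j\ge0}x^{-i-j\rho}P_{ij}(\log x). \tag{A2}$$

Here the $P_{ij}$ are smooth with period $\log(1/g)$, and the $P_{i0}$ are constant. We have shown that $z\in\mathcal S_0$.

Suppose that $z\in\mathcal S_n$. With $b$ as in (18), equation (8) gives

$$Az(x)-z(gx)=Ey+E\big[z(s+y)-z(gx)\big]+\big[\Psi(s)-Eb\big].$$

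Since $s+y-gx=y-(A-g)z(x)$, Taylor's formula puts the last two terms in $x^{-1}\mathcal S_n$.

The operator on the left multiplies a term of (A2) by $A-g^{-i-j\rho}$. This factor vanishes only for $(i,j)=(0,1)$, and no such term occurs on the right. We can therefore subtract from $z$ a sum of the form (A2), leaving a function $e$ with

$$Ae(x)-e(gx)=O_D(x^{-n-1}).$$

Then $\tilde e=x^\rho e$ satisfies $\tilde e(x)-\tilde e(gx)=O_D(x^{\rho-n-1})$. If $\rho>n+1$, summing along $x,gx,g^2x,\dots$ until a fixed compact interval is reached gives $e=O_D(x^{-n-1})$. If $\rho<n+1$, then $\tilde e(x/g^m)$ converges with all derivatives to a periodic function $P(\log x)$, and

$$e=x^{-\rho}P(\log x)+O_D(x^{-n-1}).$$

In either case, $z\in\mathcal S_{n+1}$.

Thus $z$ has a complete, differentiable asymptotic expansion of the form (A2). The expansion is unique, because $\rho$ is irrational. Keeping only the terms with $j=0$ commutes with products, differentiation and the substitution $x\mapsto gx$. These terms therefore solve (8) formally, so they form $\hat z_g$. Applying the same operation to $W_N[z]=0$ gives $W_N[\hat z_g]=0$.
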